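# An Elementary Proof of Causal Identifiability from a Single Proxy Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect can remain identifiable when its confounder is seen only through a noisy proxy. Vollmer, Pfister and Weichwald (2026) prove this for a known error mechanism under an assumption they call SPICE. Their proof rests on the uniqueness theorem for Fourier transforms of signed measures and on the Lusin–Souslin theorem of descriptive set theory. We give a short proof of the full result that uses neither. A failure of completeness would yield two random vectors that no trigonometric polynomial can tell apart, and a finite coin-tossing experiment yields a trigonometric polynomial that does. The only tools are Fubini's theorem, the inner regularity of probability measures and Chebyshev's inequality.

## 1. Introduction

Adjusting for a noisy measurement of a confounder generally leaves some confounding bias. This bias can be removed if the mechanism that produces the measurement is known and complete, which means that different distributions of the confounder lead to different distributions of the proxy. Vollmer, Pfister and Weichwald (2026), henceforth VPW, establish completeness, and with it identifiability, for proxies of the form $W=b(U)+E$. Here $b$ is any injective Borel function and the characteristic function of the noise $E$ has no zeros. Our contribution is an elementary proof of this theorem, with no added assumptions.

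Identification from one proxy with a known error mechanism goes back to Pearl (2010) and Kuroki and Pearl (2014), who treat discrete and linear Gaussian models. With two proxies, Miao et al. (2018) do not need the mechanism to be known. For the SPICE theorem, the only earlier proof we know is that of VPW (Appendices B and E). It shows that a certain signed measure vanishes on every Borel set. This takes Fourier uniqueness and, since $b$ is merely measurable, the theorem that injective Borel images of Borel sets are Borel.

We observe that much less is needed. It suffices to find one test function that distinguishes two candidate distributions better than chance. We may therefore discard a quarter of each distribution and work with two compact sets, for which such a function can be written down.

The devices we combine are classical. Cancelling the characteristic function of the noise is standard for location mixtures (Teicher, 1961) and is also the first step of VPW. Studying image measures through compact sets belongs to the theory of Radon measures (Schwartz, 1973; see also Štěpán, 2003). Building polynomials from coin tosses is the idea of Bernstein (1912), which Feller (1971, Chapter VII) applies to the moment problem. Trigonometric approximation is also a familiar route to Fourier uniqueness itself.

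Section 2 recalls the causal model. Section 3 states the results and compares the two proofs, and Section 4 discusses what else the argument gives. The proofs are in Appendices A and B.

**Notation.** Densities, the space $L_1$ and the phrase "almost everywhere" (a.e.) refer to a fixed $\sigma$-finite product measure $\mu$ on the Borel sets, or to the relevant factor of it. A *trigonometric polynomial* on $\mathbb R^d$ is a finite linear combination of the functions $z\mapsto \exp(it^Tz)$ with $t\in\mathbb R^d$. Sums and products of trigonometric polynomials are again trigonometric polynomials. Distances are Euclidean.

## 2. The Proximal-Confounded Model

The definitions in this section and the next are those of VPW.

**Definition 1 (PC-SCM).** A proximal-confounded structural causal model $M$ generates a confounder $U\in\mathcal U\subseteq\mathbb R^k$, a proxy $W\in\mathcal W\subseteq\mathbb R^d$, a treatment $X\in\mathcal X\subseteq\mathbb R^p$ and an outcome $Y\in\mathcal Y\subseteq\mathbb R$ through
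$$
U\leftarrow N_U,\qquad W\leftarrow f_W(U,E),\qquad X\leftarrow f_X(U,N_X),\qquad Y\leftarrow f_Y(U,X,N_Y).
$$
The functions are measurable and $N_U,E,N_X,N_Y$ are independent. The vector $(U,W,X,Y)$ has a density $p^M$ that is positive exactly on $\mathcal U\times\mathcal W\times\mathcal X\times\mathcal Y$.

Since the noise terms are independent, every such model satisfies
$$
W\perp\!\!\!\perp (X,Y)\mid U. \tag{1}
$$

**Setting 1.** The data come from a PC-SCM $M_0$. We are given its observational density $p^{M_0}_{W,X,Y}$ and its *error mechanism* $\{p^{M_0}_{W\mid U}(\cdot\mid u): u\in\mathcal U\}$. Its causal function, defined next, is taken to be well defined and integrable.

**Definition 2 (causal function).** The causal function of $M$ is the mean outcome under the intervention $do(X:=x)$. It is given by the adjustment formula
$$
\theta^M(x)=\int y\int p^M_{Y\mid U,X}(y\mid u,x)\,p^M_U(u)\,\mu(du)\,\mu(dy). \tag{2}
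$$

## 3. Identifiability of the Causal Function

The question is whether the information in Setting 1 determines (2).

**Definition 3 (identifiability).** We call $\theta^{M_0}$ identifiable if $\theta^M=\theta^{M_0}$ a.e. for every PC-SCM $M$ whose observational density and error mechanism agree a.e. with those of $M_0$.

**Definition 4 (complete error mechanism).** The error mechanism is $L_1$-complete if every $\delta\in L_1(\mathcal U)$ with
$$
\int_{\mathcal U}p^{M_0}_{W\mid U}(w\mid u)\,\delta(u)\,\mu(du)=0\quad\text{for almost all }w \tag{3}
$$
vanishes a.e.

**Theorem 5 (completeness implies identifiability; VPW).** *In Setting 1, if the error mechanism is $L_1$-complete, then $\theta^{M_0}$ is identifiable.*

The proof in Appendix A is that of VPW, shortened by using joint rather than conditional densities. For finite $\mathcal U$ and $\mathcal W$, Equation (3) is a linear system, and completeness just says that its matrix has full column rank. The substance lies in the continuous case.

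### 3.1 Proxies with Additive Noise

VPW introduce the following condition under the name Single Proxy Identifiability of Causal Effects.

**Assumption 1 (SPICE).** The model $M_0$ has the following properties.

- (i) The dimensions satisfy $d\ge k$.
- (ii) The proxy is $W=b(U)+E$, where $b:\mathbb R^k\to\mathbb R^d$ is Borel measurable and injective, and $E$ is independent of $U$.
- (iii) The noise $E$ has a Lebesgue density on $\mathbb R^d$.
- (iv) The Fourier transform of this density vanishes nowhere. Equivalently, $\varphi(t):=\mathbb E[\exp(it^TE)]\ne0$ for all $t\in\mathbb R^d$.

Their main theorem reads as follows.

**Theorem 6 (completeness and identifiability under SPICE; VPW).** *In Setting 1 and under Assumption 1, the error mechanism is $L_1$-complete and $\theta^{M_0}$ is identifiable.*

We prove Theorem 6 in Appendix B. The positive and negative parts of a non-zero solution of (3) define two candidate confounders $U_+$ and $U_-$, and three steps lead to a contradiction.

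1. Every trigonometric polynomial has the same mean at $b(U_+)$ as at $b(U_-)$.
2. There are two disjoint compact sets that contain $b(U_+)$ and $b(U_-)$, respectively, each with probability at least $3/4$.
3. A test based on finitely many coin tosses distinguishes these sets, and its acceptance probability is a trigonometric polynomial.

### 3.2 Comparison with the Original Proof

After cancelling $\varphi$, as we do in Step 1, VPW invoke two theorems.

The deeper one is the Lusin–Souslin theorem, which says that $b(B)$ is Borel for every Borel set $B$ (Kechris, 1995, Corollary 15.2). Its standard proof requires analytic sets and Lusin's separation theorem. Step 2 replaces it by the fact that a projection of a compact set is compact. We choose the compact sets inside the *graph* of $b$, so $b$ need not be continuous anywhere and the measurability of $b(B)$ never comes up.

The other theorem says that a finite signed measure with vanishing Fourier transform is zero. A reader who grants this, as VPW do, can stop after Step 2, because one distribution cannot give mass $3/4$ to each of two disjoint sets. Step 3 removes this citation as well. It uses no inversion formula, approximation theorem or passage to a limit.

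## 4. Discussion

The SPICE theorem follows from a single test function that performs better than chance. We close with two by-products of the argument.

**Weaker assumptions.** The completeness proof does not use Assumption 1(i), and it does not require any factor of $\mu$ to be Lebesgue measure. Assumption 1(iv) enters only when $\varphi$ is cancelled. Since characteristic functions are continuous, it is enough that $\varphi\neq0$ on a dense set. This relaxation is well known in deconvolution (Meister, 2009).

**Adjusting for $b(U)$.** VPW (Appendix H) use the Lusin–Souslin theorem a second time, to show that conditioning on $b(U)$ is the same as conditioning on $U$. The argument of Step 2 covers this too. Take compact subsets $K_1,K_2,\dots$ of the graph of $b$ whose union almost surely contains $(U,b(U))$. Projection onto the second factor is a continuous bijection from $K_m$ to a compact set $C_m$, so $b^{-1}$ is continuous on $C_m$. Hence $b^{-1}$ is Borel on $\bigcup_m C_m$, and $U$ is almost surely a Borel function of $b(U)$.

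## Appendix A. From Completeness to Identifiability

**Theorem 5 (restated).** *In Setting 1, if the error mechanism is $L_1$-complete, then $\theta^{M_0}$ is identifiable.*

**Proof.** Let $M$ be as in Definition 3 and put $\Delta:=p^M_{U,X,Y}-p^{M_0}_{U,X,Y}$. Both models satisfy (1) with the same error mechanism, so for almost all $(w,x,y)$
$$
\int_{\mathcal U}p^{M_0}_{W\mid U}(w\mid u)\,\Delta(u,x,y)\,\mu(du)=p^M_{W,X,Y}(w,x,y)-p^{M_0}_{W,X,Y}(w,x,y)=0 .
$$
By Fubini's theorem, for almost all $(x,y)$ the function $\Delta(\cdot,x,y)$ lies in $L_1(\mathcal U)$ and satisfies (3). Completeness gives $\Delta=0$ a.e. The two models therefore share $p_U$ and $p_{U,X}$ a.e. They also share $p_{Y\mid U,X}=p_{U,X,Y}/p_{U,X}$ a.e., the denominator being positive on $\mathcal U\times\mathcal X$. By (2), $\theta^M=\theta^{M_0}$ a.e. ∎

## Appendix B. Completeness by Coin Tossing

We use *inner regularity*: if $P$ is a Borel probability measure on $\mathbb R^m$ and $G$ is a Borel set, then $P(G)$ is the supremum of $P(K)$ over compact $K\subseteq G$ (Billingsley, 1995, Theorem 12.3). This holds because the sets that can be approximated in measure by closed subsets and open supersets form a $\sigma$-algebra containing the closed sets, and every closed set is an increasing union of compact sets.

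**Theorem 6 (restated).** *In Setting 1 and under Assumption 1, the error mechanism is $L_1$-complete and $\theta^{M_0}$ is identifiable.*

**Proof.** By Theorem 5, only completeness remains to be shown. Suppose that $\delta\in L_1(\mathcal U)$ satisfies (3) and is not a.e. zero. We take $\delta$ to be Borel and extend it by zero outside $\mathcal U$. Integrating (3) over $w$ gives $\int\delta\,d\mu=0$. After rescaling $\delta$, its positive and negative parts $\delta_+$ and $\delta_-$ are therefore both probability densities. Let $U_\pm$ have density $\delta_\pm$ and be independent of $E$, and put $Z_\pm:=b(U_\pm)$.

*Step 1: cancelling the noise.* For almost all $u\in\mathcal U$, the function $p^{M_0}_{W\mid U}(\cdot\mid u)$ is the density of $b(u)+E$. So (3) says that $Z_++E$ and $Z_-+E$ have the same density. By independence, $\mathbb E[\exp(it^TZ_+)]\,\varphi(t)=\mathbb E[\exp(it^TZ_-)]\,\varphi(t)$ for all $t$. Dividing by $\varphi(t)\neq 0$ and taking linear combinations, we get
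$$
\mathbb E[h(Z_+)]=\mathbb E[h(Z_-)]\quad\text{for every trigonometric polynomial }h. \tag{4}
$$

*Step 2: two disjoint compact sets.* The pair $(U_\pm,Z_\pm)$ lies almost surely in the Borel set
$$
\{(u,z)\in\mathbb R^k\times\mathbb R^d:\ \delta_\pm(u)>0,\ z-b(u)=0\}.
$$
By inner regularity, it lies in some compact subset with probability at least $3/4$. The projection $C_\pm$ of this subset onto $\mathbb R^d$ is compact, and $\mathbb P(Z_\pm\in C_\pm)\ge3/4$. A point in both $C_+$ and $C_-$ would equal $b(u)=b(u')$ with $\delta(u)>0>\delta(u')$. Since $b$ is injective, $C_+$ and $C_-$ are disjoint.

*Step 3: tossing coins.* Choose $R>0$ with $C_+\cup C_-\subseteq[-R,R]^d$, and define $s:\mathbb R^d\to[0,1]^d$ by
$$
s_j(z):=\tfrac12\bigl(1+\sin(z_j/R)\bigr),\qquad j=1,\dots,d.
$$
This map is continuous, and it is injective on $[-R,R]^d$. So $s(C_+)$ and $s(C_-)$ are disjoint compact sets, at some distance $2\eta>0$. Fix an integer $n\ge d/\eta^2$.

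Given $z\in\mathbb R^d$, take $d$ coins with heads probabilities $s_1(z),\dots,s_d(z)$ and toss each of them $n$ times, all independently. Let $F\in[0,1]^d$ be the vector of relative frequencies of heads, and let $h(z)\in[0,1]$ be the probability that $F$ is at distance less than $\eta$ from $s(C_+)$. Each of the finitely many outcomes of the tosses has a probability that is a product of factors $s_j(z)$ and $1-s_j(z)$. Hence $h$ is a trigonometric polynomial.

Each $F_j$ has mean $s_j(z)$ and variance at most $1/(4n)$. By Chebyshev's inequality, the event $\|F-s(z)\|\ge\eta$ has probability at most $d/(4n\eta^2)\le1/4$. Thus $h\ge3/4$ on $C_+$ and $1-h\ge3/4$ on $C_-$. Both $h$ and $1-h$ are non-negative on all of $\mathbb R^d$, so (4) and Step 2 give
$$
1=\mathbb E[h(Z_+)]+\mathbb E[1-h(Z_-)]\ \ge\ \frac34\cdot\frac34+\frac34\cdot\frac34=\frac98 ,
$$
a contradiction. ∎
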